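# The Price in Regret of $H_\infty$-Optimal Preview Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much regret a preview controller must accept in order to be $H_\infty$ optimal. The plant is discrete-time and linear time-invariant (LTI), with a nonsingular state matrix, a nonzero non-causal gain, and the standard Riccati assumptions. Let $\sigma>0$ be the optimal regret with $p$ steps of preview. We first show that, for large $p$, one LTI controller attains the non-causal $H_\infty$ norm exactly and has regret $(1+o(1))\sigma$. We then compute the excess regret for a scalar disturbance and non-degenerate gain peaks, along the preview lengths at which one more step reduces $\sigma$ by a fixed factor. The least excess among LTI controllers is asymptotic to $\Lambda\sigma^2/\pi$, with $\Lambda$ explicit. If there is a single peak, the least excess among all controllers, linear or not, is asymptotic to $k\Lambda\sigma^2$, where $k=0.2744\ldots$ solves $k\exp(3\pi k/2)=1$. In both classes we obtain the entire limiting trade-off curve.

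## I. INTRODUCTION

This paper concerns two worst-case measures for controllers with $p$ steps of disturbance preview. The first is the closed-loop $H_\infty$ norm. The second is the additive regret against the optimal non-causal controller. Liu and Seiler [1] showed that, as $p\to\infty$, the optimal $H_\infty$ norm tends to the non-causal norm $\gamma_{nc}$ and the optimal regret $\gamma_{R,p}$ tends to zero. They optimize the two measures separately, with different controllers. It is natural to ask how well one controller can do on both.

The two goals conflict. For a scalar disturbance, the regret-optimal controller adds the same cost at every frequency. A controller that attains $\gamma_{nc}$ can add no cost at a frequency where the non-causal gain peaks.

Regret-optimal control was developed in [2], [3]. Sabag et al. [2] reduced it to a Nehari problem and proved that nonlinear controllers cannot lower the optimal regret. The designs in [4], [5] interpolate between regret and $H_\infty$ control through a single weighted inequality, whereas we impose both bounds at once. Upper bounds on the regret of an $H_\infty$ controller without preview appear in [6].

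It is known from fixed-lag smoothing that $H_\infty$ performance can reach its non-causal value at a finite lag [7], [8]. Those results do not address regret. For LTI controllers, our question is a two-disk problem, and such problems are usually treated numerically [9], [10]. Nonlinear controllers are known to help for some other criteria, such as the peak-to-peak gain [11].

We establish three results under assumptions (i)–(v) of Section II.

1. For large $p$, an LTI controller attains $\gamma_{nc}$ with regret $(1+o(1))\gamma_{R,p}$. This holds in any dimension.
2. For a scalar disturbance and non-degenerate peaks, we find the trade-off among LTI controllers to second order in $\gamma_{R,p}$.
3. If there is only one peak, we find the trade-off among all controllers to the same order. It is strictly better than the LTI trade-off, and a saturation with an adaptive limit achieves it.

The last two results hold along the infinite set of preview lengths in (9). This set contains all large $p$ when one simple real mode dominates.

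## II. PROBLEM FORMULATION

The plant and cost are

$$x(t+1)=Ax(t)+B_dd(t)+B_uu(t),\qquad J(K,d):=\sum_{t\in\mathbb Z}x(t)^\top Qx(t)+u(t)^\top Ru(t),\tag{1}$$

with $x(t)\in\mathbb R^{n_x}$, $d(t)\in\mathbb R^{n_d}$ and $u(t)\in\mathbb R^{n_u}$. Disturbances are $\ell_2$ sequences that vanish before some time, and the plant starts at rest. The cost in [1] starts at $t=0$. We use the two-sided time axis of [2], [4], so the full preview is available before a disturbance arrives.

A *$p$-step preview controller* is any map $d\mapsto u$ such that $u(t)$ depends only on $\{d(j):j\le t+p\}$, zero is mapped to zero, and $x,u\in\ell_2$ for every $d$. It may be nonlinear and time-varying. LTI controllers are taken to be finite-dimensional. The non-causal controller $K_{nc}$ minimizes $J$ over all $\ell_2$ trajectories. Define

$$\gamma_\infty(K)^2:=\sup_{d\ne0}\frac{J(K,d)}{\|d\|^2},\qquad \gamma_R(K)^2:=\sup_{d\ne0}\frac{J(K,d)-J(K_{nc},d)}{\|d\|^2}.$$

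Let $\gamma_{nc}:=\gamma_\infty(K_{nc})$, and let $\gamma_{R,p}$ be the infimum of $\gamma_R(K)$ over $p$-step preview controllers.

We use the assumptions of [1] throughout: (i) $Q\succeq0$ and $R\succ0$, (ii) $(A,B_u)$ is stabilizable, (iii) $A$ is nonsingular, and (iv) $(A,Q)$ has no unobservable mode on the unit circle. We also assume (v) $\gamma_{nc}>0$ and $\gamma_{R,p}>0$ for all $p$.

**Definition 1.** For $s\in[0,1]$, let $r_p^{\rm all}(s)$ be the infimum of $\gamma_R(K)$ over all $p$-step preview controllers with

$$\gamma_\infty(K)^2\le\gamma_{nc}^2+s^2\gamma_{R,p}^2.\tag{2}$$

Let $r_p^{\rm lin}(s)$ be the same infimum over LTI controllers.

At $s=0$ the controller must attain the non-causal $H_\infty$ norm. At $s=1$ any regret-optimal controller is feasible. Thus $s$ sweeps the whole trade-off.

We write $\sigma:=\gamma_{R,p}$. The letter $c$ denotes positive constants that do not depend on $p$ or on the signals.

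## III. BACKGROUND: REGRET AS A NEHARI PROBLEM

This section recalls the reduction of [2], [4], with preview included. Let $z$ denote the unit *delay* and $\mathbb T$ the unit circle. The spaces $H_2$ and $H_\infty$ then refer to the unit disk, and $RH_\infty$ is the real-rational part of $H_\infty$.

Let $X$ be the stabilizing solution of the Riccati equation for $(A,B_u,Q,R)$, and set

$$H:=R+B_u^\top XB_u,\quad K_x:=H^{-1}B_u^\top XA,\quad F:=(A-B_uK_x)^\top,\quad C:=H^{-1/2}B_u^\top.$$

The matrix $F$ is Schur and nonsingular [1, Theorem 1]. Let $S(z):=z(zI-F)^{-1}XB_d$ and $S^\sim(z):=S(1/z)^\top$. Completion of squares [4, proof of Theorem 1] gives, for every $\ell_2$ trajectory,

$$J(K,d)=\|e\|^2+\langle d,Nd\rangle,\qquad J(K_{nc},d)=\langle d,Nd\rangle,\tag{3}$$

where

$$e:=z^p\big[H^{1/2}(u+K_xx)+CSd\big],\qquad N:=B_d^\top S+S^\sim B_d-B_d^\top XB_d-S^\sim C^\top CS.$$

Separating the disturbances beyond the preview window yields

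$$e=T_pd+\tilde u,\qquad T_p(z):=CF^{p+1}(zI-F)^{-1}XB_d.\tag{4}$$

Here $\tilde u\in\ell_2$ is a causal function of $d$. Every such function that maps zero to zero arises from a preview controller.

Define $\Phi:=\gamma_{nc}^2I-N$. It is positive semidefinite on $\mathbb T$, and (2) becomes

$$\|e\|^2\le\langle d,(\Phi+s^2\sigma^2I)d\rangle\qquad\forall d.\tag{5}$$

LTI controllers correspond to $e=Ed$ with $E\in T_p+RH_\infty$. For these, $\gamma_R=\|E\|_\infty$, and (5) reads $E^*E\preceq\Phi+s^2\sigma^2I$ on $\mathbb T$.

The Hankel operator of $T$ maps $d\in H_2$ to the projection of $Td$ onto $H_2^\perp$. The next result is due to Nehari and to Adamjan, Arov and Krein; see [12], and [13] for the rational case.

**Theorem 1.** *Let $T$ be real-rational with no poles on $\mathbb T$, and let $\Gamma$ be its Hankel operator. The minimum of $\|E\|_\infty$ over $T+H_\infty$ equals $\|\Gamma\|$ and is attained in $T+RH_\infty$. If $\xi,\eta$ are unit vectors with $\Gamma\xi=\|\Gamma\|\eta$, then every minimizer satisfies $E\xi=\|\Gamma\|\eta$ and $E^*\eta=\|\Gamma\|\xi$.*

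Let $\Gamma_p$ be the Hankel operator of $T_p$. If $d\in H_2$, then $e=\Gamma_pd$ at negative times for every controller. Hence $\gamma_{R,p}=\|\Gamma_p\|$, as in [2]. This sequence decays exponentially. It is nonincreasing because $\Gamma_{p+1}d=\Gamma_p(zd)$.

## IV. MAIN RESULTS

### A. One controller for both objectives

We first describe the effect of a scalar weight. For $f$ analytic in the open disk, let $\Gamma_p[f]$ be the Hankel operator of

$$T_p[f]:=CF^{p+1}f(F)(zI-F)^{-1}XB_d.$$

Fix $\vartheta\in(\rho(F),1)$, where $\rho$ is the spectral radius.

**Lemma 1.** *The following hold.*

1. *$\|\Gamma_p[f]\|\le c\,\sigma\max_{|z|\le\vartheta}|f|$. If $f\in H_\infty$, then $\Gamma_p[f]d=\Gamma_p(fd)$.*
2. *Let $W\in H_\infty$ be scalar and outer. If $E\in T_p+H_\infty$ and $\|E(z)\|\le r|W(z)|$ on $\mathbb T$, then $r\ge\|\Gamma_p[1/W]\|$. If $W$ is also real-rational, such an $E$ exists in $T_p+RH_\infty$ with $r=\|\Gamma_p[1/W]\|$.*

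*Proof.* Cauchy's formula and the Cayley–Hamilton theorem give $f(F)=\sum_{j<n_x}f_jF^j$ with $|f_j|\le c\max_{|z|\le\vartheta}|f|$. Thus $\Gamma_p[f]=\sum_jf_j\Gamma_{p+j}$, which proves the bound.

For $f\in H_\infty$, the function $(f(z)I-f(F))(zI-F)^{-1}$ is in $H_\infty$. This gives the identity in item 1. It also shows that $WT_p[1/W]\in T_p+H_\infty$.

Consequently, $E/W-T_p[1/W]$ is the quotient of an $H_\infty$ function by an outer function, and it is bounded on $\mathbb T$. It lies in $H_\infty$ by Smirnov's maximum principle. Theorem 1 now gives the lower bound on $r$. For existence, multiply a rational minimizer for $T_p[1/W]$ by $W$. ∎

Since $F$ is nonsingular, $S(0)=0$. Also $S^\sim(0)=B_d^\top X$, so $N(0)=0$ and $\det\Phi(0)\ne0$. Therefore $\det\Phi$ has finitely many zeros $z_i$ on $\mathbb T$. We call them *peaks*, since the non-causal gain equals $\gamma_{nc}$ exactly there. The zeros have finite order, so there are $c_0>0$ and an integer $m\ge1$ with

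$$\Phi(z)\succeq c_0\min_i|z-z_i|^{2m}I\qquad\text{on }\mathbb T.\tag{6}$$

**Theorem 2.** *Assume (i)–(v). For all sufficiently large $p$ there is an LTI $p$-step preview controller $K$ with*

$$\gamma_\infty(K)=\gamma_{nc},\qquad\gamma_R(K)\le\gamma_{R,p}\big(1+c\,\gamma_{R,p}^{1/m}\big).\tag{7}$$

*Proof.* Let $\epsilon:=(4\sigma^2/c_0)^{1/(2m)}$ and place a notch at each peak:

$$W(z):=\prod_i\left(\frac{1-\bar z_iz}{1+\epsilon-\bar z_iz}\right)^m.\tag{8}$$

The peaks are closed under conjugation, so $W$ is real-rational and outer. On $\mathbb T$ it satisfies $|W|\le1$ and $|W|\le\epsilon^{-m}\min_i|z-z_i|^m$. On $|z|\le\vartheta$ we have $1/W=1+O(\epsilon)$.

Lemma 1 gives $E\in T_p+RH_\infty$ with $\|E(z)\|\le(1+c\epsilon)\sigma|W(z)|$. This proves the regret bound. Once $c\epsilon\le1$, (6) gives $E^*E\preceq\Phi$, so $\gamma_\infty(K)=\gamma_{nc}$. ∎

### B. The trade-off for LTI controllers

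From now on let $n_d=1$. The number of control inputs is arbitrary. A peak $z_i=\mathrm e^{\mathrm i\omega_i}$ is *non-degenerate* if $\Phi(\mathrm e^{\mathrm i\omega})\sim\kappa_i^2(\omega-\omega_i)^2$ as $\omega\to\omega_i$, with $\kappa_i>0$. Limits are taken along

$$\mathcal P:=\{p:\gamma_{R,p+1}\le\vartheta\,\gamma_{R,p}\}.\tag{9}$$

This set is infinite because $\gamma_{R,p}=o(\vartheta^p)$.

Let $\xi,\eta$ be real unit vectors with $\Gamma_p\xi=\sigma\eta$. We suppress their dependence on $p$. By Theorem 1, the regret-optimal $E$ is $\sigma U$, where

$$U=\eta/\xi,\qquad U^*\eta=\xi,\qquad|U|=1\ \text{ on }\mathbb T.$$

Define the causal row $h(z):=z^{-1}\eta(1/z)^\top$, so that $\eta^*=zh$ on $\mathbb T$.

**Lemma 2.** *For $p\in\mathcal P$, the second singular value of $\Gamma_p$ is at most $\vartheta\sigma$. There is a column $g\in RH_\infty$ with $hg=1$ and $g(1)=\eta(1)/|\eta(1)|^2$. The functions $\xi$, $1/\xi$, $h$ and $g$ are analytic and bounded on a disk of radius greater than one, uniformly in $p\in\mathcal P$.*

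The proof is in the Appendix. It follows that

$$\Lambda_p:=\sum_i|\xi(z_i)|^2/\kappa_i$$

is bounded above and away from zero on $\mathcal P$.

Suppose that $T_0$ has a unique pole $\lambda$ of largest modulus, and that it is simple. Then $\lambda$ is real and $\Gamma_p/\lambda^p$ tends to a rank-one operator. In this case $\mathcal P$ contains all large $p$, and

$$|\xi(z_i)|^2\to\frac{1-\lambda^2}{|1-\lambda z_i|^2}.\tag{10}$$

**Theorem 3.** *Assume (i)–(v), $n_d=1$, and that all peaks are non-degenerate. Fix $s\in[0,1)$. As $p\to\infty$ in $\mathcal P$,*

$$r_p^{\rm lin}(s)=\gamma_{R,p}+\big(k_{\rm lin}(s)+o(1)\big)\Lambda_p\gamma_{R,p}^2,\qquad k_{\rm lin}(s):=\frac{\sqrt{1-s^2}-s\arccos s}{\pi}.$$

*Proof.* By Theorem 2 with $m=1$, it suffices to consider regret levels $r\in[\sigma,\sigma+\sigma^{3/2}]$. Let $W$ be the outer function with $W(0)>0$ and

$$|W|^2=\min\{1,(\Phi+s^2\sigma^2)/r^2\}\quad\text{on }\mathbb T.$$

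An LTI controller satisfies (2) and $\gamma_R\le r$ if and only if $|E|\le r|W|$. Moreover,

$$\log\frac1{W(z)}=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{\mathrm e^{\mathrm i\omega}+z}{\mathrm e^{\mathrm i\omega}-z}\,\log^+\frac{r^2}{\Phi+s^2\sigma^2}\,d\omega.$$

The integrand is supported within $O(\sigma)$ of the peaks. Substitute $\omega=\omega_i+\sigma v/\kappa_i$ and use $\int_{\mathbb R}\log^+\frac1{v^2+s^2}\,dv=4\pi k_{\rm lin}(s)$. Dominated convergence gives, uniformly in $r$ and $|z|\le\vartheta$,

$$\frac1W=1+\sigma k_{\rm lin}(s)\sum_i\frac{f_i}{\kappa_i}+o(\sigma),\qquad f_i(z):=\frac{z_i+z}{z_i-z}.$$

For $f\in H_\infty$, Lemma 1 gives $\langle\Gamma_p[f]\xi,\eta\rangle=\sigma\langle f\xi,\xi\rangle$. Apply this to $f_i(\alpha z)$, whose real part is a Poisson kernel, and let $\alpha\uparrow1$. The result is $\operatorname{Re}\langle\Gamma_p[f_i]\xi,\eta\rangle=\sigma|\xi(z_i)|^2$.

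The singular value gap in Lemma 2 gives $\|\Gamma_p+\Delta\|=\sigma+\operatorname{Re}\langle\Delta\xi,\eta\rangle+O(\|\Delta\|^2/\sigma)$ whenever $\|\Delta\|=o(\sigma)$. Together with Lemma 1, this yields

$$\|\Gamma_p[1/W]\|=\sigma+k_{\rm lin}(s)\Lambda_p\sigma^2+o(\sigma^2).\tag{11}$$

The lower bound follows from item 2 of Lemma 1.

For the upper bound take $r=\sigma+\sigma^{3/2}$, which exceeds (11) for large $p$. Approximate $1/\max\{r^2,\Phi+s^2\sigma^2\}$ uniformly from below by a positive cosine polynomial $\Pi$. Let $\tilde W$ be the real-rational outer factor of $(\Phi+s^2\sigma^2)\Pi$. Then $|\tilde W|\le|W|$, and $\|\Gamma_p[1/\tilde W]\|$ can be made arbitrarily close to (11). Lemma 1 gives an LTI controller with $|E|\le\|\Gamma_p[1/\tilde W]\|\,|\tilde W|\le r|W|$. It satisfies (2) and has the claimed regret. ∎

### C. The trade-off for all controllers

For $s\in[0,1)$ let $L:=(2\pi-\arccos s)/\sqrt{1-s^2}$. Define $k_{\rm all}(s)$ as the unique positive root of

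$$(k+s)\exp(kL)=1.\tag{12}$$

For $\tau\ge0$, let $\psi(a,\tau):=2|a|-\tau$ if $\tau\le|a|$, and $\psi(a,\tau):=a^2/\tau$ otherwise. This function is nonnegative, Lipschitz, and nonincreasing in $\tau$. It satisfies $\tau\psi(a,\tau)=\max_{|y|\le\tau}(2ay-y^2)$.

The next lemma supplies a worst-case disturbance at $k=k_{\rm all}(s)$ and a storage function just above this value.

**Lemma 3.** *Let $s\in[0,1)$.*

1. *For $k=k_{\rm all}(s)$ there are smooth functions $\bar a,\bar\tau$ on $[0,L]$ with $\bar a(0)=\dot{\bar a}(0)=\bar\tau(0)=0$ and $0<\bar\tau\le\bar a$ on $(0,L]$. They satisfy $\dot{\bar\tau}=k\psi(\bar a,\bar\tau)$, $\dot{\bar a}(L)=-s\bar a(L)$, and*
$$\int_0^L(\bar a-\bar\tau)^2=\int_0^L(\dot{\bar a}^2+s^2\bar a^2)+s\bar a(L)^2.\tag{13}$$
2. *For $k>k_{\rm all}(s)$ sufficiently close to $k_{\rm all}(s)$, there is a function $V(a,\tau)$ on $\tau\ge0$ with Lipschitz gradient. It satisfies $|V|\le ca^2$, equals $-sa^2$ where $|a|\le\tau$, and solves*
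$$\tfrac14V_a^2+k\psi V_\tau+(|a|-\tau)_+^2=s^2a^2.\tag{14}$$

The nonlinear part of our controller is a one-step predictor for a scalar signal $w$. Given a small $\epsilon>0$, set $\mu:=\epsilon^{2/3}$ and run the following recursion from rest, with $0/0:=0$:

$$\begin{aligned}
n(t)&=w(t)-a(t-1),\qquad a(t)=a(t-1)+\mu n(t),\\
\tau(t)&=\big[\tau(t-1)+k\epsilon\,\varsigma(t-1)\big(2w(t)-y(t-1)\big)\big]_+,\\
\varsigma(t)&=a(t)/\max\{|a(t)|,\tau(t)\},\qquad y(t)=\tau(t)\varsigma(t).
\end{aligned}\tag{15}$$

Thus $a$ is a low-pass version of $w$, and $y$ is $a$ saturated at $\pm\tau$. The update of $\tau$ is a projected gradient step of the kind used in online learning [14]. The goal of losing almost nothing against the zero predictor resembles that of [15]. Expanding $\|a\|^2=\|za+\mu n\|^2$ and $\|w\|^2=\|za+n\|^2$ gives

$$\|w\|^2=\|a\|^2+(1-\mu)\|n\|^2.\tag{16}$$

**Lemma 4.** *Let $s,k$ be as in item 2 of Lemma 3. Set $b:=a-y$ and $Z^2:=\epsilon^{-2}\|(1-z)a\|^2+s^2\|a\|^2$. As $\epsilon\to0$, uniformly in $w$,*

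$$\|w-zy\|^2\le\frac{1+k\epsilon}{1-k\epsilon}\|w\|^2,\qquad\|(1-z)y\|\le c\mu\|w\|,\tag{17}$$

$$\|b\|\le(1+o(1))Z,\qquad\|(1-z)b\|+\|n\|\le o(1)Z.\tag{18}$$

Both lemmas are proved in the Appendix. They lead to the main theorem.

**Theorem 4.** *Assume (i)–(v), $n_d=1$, and that there is exactly one peak, which is non-degenerate. (It then lies at $z=1$ or $z=-1$.) Fix $s\in[0,1)$. As $p\to\infty$ in $\mathcal P$,*

$$r_p^{\rm all}(s)=\gamma_{R,p}+\big(k_{\rm all}(s)+o(1)\big)\Lambda_p\gamma_{R,p}^2.$$

*Moreover, $k_{\rm all}(s)<k_{\rm lin}(s)$.*

*Proof.* Negating $(A,B_d,B_u)$ multiplies all signals by $(-1)^t$, so we may place the peak at $z=1$. Choose the sign of $\xi$ so that $\beta:=\xi(1)>0$. Then $\Lambda_p=\beta^2/\kappa$, where $\kappa:=\kappa_1$. By (4), controllers correspond to causal maps $d\mapsto q$ through

$$\bar e:=e/\sigma=Ud+q.$$

*Step 1: A constraint at each time.* Let $\epsilon:=\sigma/\kappa$. Suppose the lower bound fails. Then there is $k\in(0,k_{\rm all}(s))$ such that, along a subsequence of $\mathcal P$, some controllers satisfy (5) and

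$$\|\bar e\|^2\le(1+\iota)\|d\|^2\quad\forall d,\qquad\iota:=2k\beta^2\epsilon.$$

Fix $d$ and $t$. Let $d^t$ and $\bar e^t$ be the truncations of $d$ and $Ud^t+q$ to times at most $t$. Apply the regret bound to $d^t+\alpha z^{t+1}\xi$. This disturbance agrees with $d$ up to time $t$, so it produces the same $q$ up to time $t$. The signal $Uz^{t+1}\xi=z^{t+1}\eta$ is supported on times at most $t$. Hence

$$\|\bar e^t+\alpha z^{t+1}\eta\|^2\le(1+\iota)(\|d^t\|^2+\alpha^2)\qquad\forall\alpha\in\mathbb R.$$

We have $\langle Ud^t,z^{t+1}\eta\rangle=\langle d^t,z^{t+1}\xi\rangle=0$ and $\langle q,z^{t+1}\eta\rangle=(hq)(t)$. Optimizing over $\alpha$ gives

$$\|\bar e^t\|^2+(hq)(t)^2/\iota\le(1+\iota)\|d^t\|^2.\tag{19}$$

*Step 2: A slow disturbance.* Let $D$ vanish for $\theta<0$ and equal $\bar a$ from Lemma 3 on $[0,L]$. For $\theta>L$, let it be $\bar a(L)\exp(-s(\theta-L))$ times a slow cutoff. Given $\delta>0$, this produces a compactly supported $C^1$ function with

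$$\int_L^\infty(\dot D^2+s^2D^2)\le s\bar a(L)^2+\delta.$$

Take $d(t)=D(\epsilon t)$, and view all signals as step functions of $\theta=\epsilon t$. The functions $q$ are bounded in $L_2(\mathbb R)$ by the regret bound. Pass to a subsequence on which $q$ converges weakly and $\beta$ and $U(1)$ converge. Let $y$ be the weak limit of $-U(1)^\top q$.

By Lemma 2, the impulse responses of $U$ and $h$ decay exponentially, uniformly in $p$. Testing against smooth functions shows that these filters act on weak limits through their gains at $z=1$. Thus $U(1)^\top\bar e\rightharpoonup D-y$ and $hq/\beta\rightharpoonup-y$. The same decay shows that $\bar e^t$ differs from the truncation of $\bar e$ by $O(1)$ in $\ell_2$, while $\|\bar e\|=O(\epsilon^{-1/2})$.

Multiply (19) by $\epsilon$ and integrate against a nonnegative test function of $\theta$. Weak lower semicontinuity and Fatou's lemma give

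$$y(\theta)^2\le2k\int_0^\theta(2Dy-y^2)=:\tau(\theta)^2\qquad\text{for a.e. }\theta\in[0,L].\tag{20}$$

Since $\Phi$ is even in $\omega$, we have $\Phi\le\kappa^2|1-z|^2+c|1-z|^4$. So (5) gives $\limsup\epsilon\|\bar e\|^2\le\int(\dot D^2+s^2D^2)$. By causality, $y$ on $[0,L]$ does not depend on the cutoff. Letting $\delta\to0$ and using (13), we obtain

$$\int_0^L(\bar a-y)^2\le\int_0^L(\bar a-\bar\tau)^2.\tag{21}$$

Take $\tau\ge0$ in (20). Where $\tau>0$, it satisfies $\dot\tau\le k\psi(\bar a,\tau)$ a.e. On any interval where $\tau>\bar\tau$, monotonicity of $\psi$ then gives $\dot\tau\le\dot{\bar\tau}$. Both functions start at zero, so $y\le\tau\le\bar\tau\le\bar a$. Now (21) forces $y=\bar\tau$ a.e. Substituting this in (20) gives $\bar\tau^2\le(k/k_{\rm all}(s))\bar\tau^2$, a contradiction. This proves the lower bound.

*Step 3: The controller.* Fix $\delta>0$, and now set $\epsilon:=(1+\delta)\sigma/\kappa$ and $s':=s/(1+\delta)$. Take $k$ slightly above $k_{\rm all}(s')$. Run (15) on $w:=(\beta/\xi)d$.

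Since $\|\xi\|=1$, there is $M\in RH_\infty$ with $|\xi|^2=1+2\operatorname{Re}(zM)$ on $\mathbb T$. With $G:=\beta g$, define

$$q:=-GY,\qquad Y:=Y_0-2k\epsilon Mn,\qquad Y_0:=(1-\mu)y+\mu a.\tag{22}$$

This map is causal, and $q\in\ell_2$ because $|y|\le|a|$. The filters $\beta/\xi$, $M$ and $G$ are uniformly bounded by Lemma 2. The function $|G|^2$ is even in $\omega$ and equals one at $z=1$, so

$$|G|^2\le1+c|1-z|^2\quad\text{on }\mathbb T.\tag{23}$$

*Step 4: Its regret.* We have $Ud=\eta w/\beta$ and $\eta^*g=z$. Hence $\langle Ud,GY\rangle=\langle w,zY\rangle$. Also $\|(1-z)Y\|\le c\mu\|w\|$ by (16) and (17). With (23), this gives

$$\|\bar e\|^2\le\|d\|^2+\|w-zY\|^2-\|w\|^2+c\mu^2\|w\|^2.$$

Since $n=w-za$ and $|Y_0|\le|a|$,

$$\|w-zY\|^2\le\|w-zY_0\|^2+4k\epsilon\langle w,zMw\rangle+c\epsilon\|w\|\|a\|+c\epsilon^2\|w\|^2.$$

Convexity, (16) and (17) give

$$\|w-zY_0\|^2\le(1-\mu)\|w-zy\|^2+\mu\|n\|^2\le(1+2k\epsilon+c\mu^2)\|w\|^2-\mu\|a\|^2.$$

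By the choice of $M$, $2\langle w,zMw\rangle=\beta^2\|d\|^2-\|w\|^2$. Since $\epsilon^2/\mu=\mu^2$, the term $c\epsilon\|w\|\|a\|$ is at most $\mu\|a\|^2+O(\mu^2)\|w\|^2$. Combining these estimates yields

$$\|\bar e\|^2\le\big(1+2k\beta^2\epsilon+O(\epsilon^{4/3})\big)\|d\|^2.\tag{24}$$

*Step 5: Its gain.* Use $Y_0=w-(1-\mu)(n+b)$ to write

$$\bar e=(\eta/\beta-G)w+(1-\mu)G(n+b)+2k\epsilon GMn.$$

The filter $\eta/\beta-G$ vanishes at $z=1$, and $(1-z)w=(1-(1-\mu)z)n$. Therefore $\|\bar e\|\le\|Gb\|+c\|n\|$. Apply (23), and then (18) with $s'$ in place of $s$:

$$\|e\|^2\le\frac{1+o(1)}{(1+\delta)^2}\Big(\kappa^2\|(1-z)a\|^2+s^2\sigma^2\|a\|^2\Big).\tag{25}$$

Here $a=\Theta(\beta/\xi)d$ with $\Theta:=\mu/(1-(1-\mu)z)$. On $\mathbb T$,

$$|\Theta|\le1,\quad|(1-z)\Theta|\le2\mu,\quad|\beta/\xi|^2\le1+c|1-z|,\quad\kappa^2|1-z|^2\le(1+c|1-z|)\Phi.$$

The last inequality uses the uniqueness of the peak. So the bracket in (25) is at most $(1+c\mu)\langle d,(\Phi+s^2\sigma^2)d\rangle$, and (5) holds for large $p$.

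By (24), $r_p^{\rm all}(s)\le\sigma+(k(1+\delta)+o(1))\Lambda_p\sigma^2$. Let $k\downarrow k_{\rm all}(s')$ and then $\delta\downarrow0$. Since $k_{\rm all}$ is continuous, this proves the upper bound.

*Step 6: Comparison.* Write $s=\cos\alpha$ with $0<\alpha\le\pi/2$. The partial fraction expansion of the cotangent gives $\cot\alpha+1/(\pi-\alpha)\ge1/\alpha$ and $1-\alpha\cot\alpha>\alpha^2/3$. Hence

$$\frac d{d\alpha}\log(k_{\rm lin}+s)=-\Big(\cot\alpha+\frac1{\pi-\alpha}\Big)^{-1}\ge-\alpha,\qquad k_{\rm lin}L=\frac{2\pi-\alpha}\pi(1-\alpha\cot\alpha)>\frac{\alpha^2}2.$$

Integrating the first inequality gives $\log(k_{\rm lin}+s)\ge-\alpha^2/2$. Thus $(k_{\rm lin}+s)\exp(k_{\rm lin}L)>1$, and (12) gives $k_{\rm all}<k_{\rm lin}$. ∎

The controller (22) is stabilizing in the input-output sense of Section II. Its limit $\tau$ stays bounded but need not return to zero.

## V. EXAMPLE

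This section evaluates the formulas on the example of [1]:

$$A=\begin{bmatrix}3&1\\-1&-2\end{bmatrix},\quad B_d=\begin{bmatrix}1\\1\end{bmatrix},\quad B_u=\begin{bmatrix}3\\-1\end{bmatrix},\quad Q=3I,\quad R=1.$$

The non-causal cost has spectrum

$$N(\mathrm e^{\mathrm i\omega})=\frac{3(75-2\cos\omega)}{142+98\cos\omega-20\cos^2\omega}.$$

Its only peak is at $z=-1$, with $\gamma_{nc}^2=77/8$ and $\kappa^2=1779/64$. The poles of $T_0$ are approximately $-0.5629$ and $0.0829$. Thus Theorems 3 and 4 apply as $p\to\infty$ through all integers, and (10) gives $\Lambda_p\to0.678$.

The least regret compatible with attaining $\gamma_{nc}$ is therefore about $\gamma_{R,p}+0.216\,\gamma_{R,p}^2$ for LTI controllers. It is about $\gamma_{R,p}+0.186\,\gamma_{R,p}^2$ for general controllers. In contrast, the $H_2$ preview controller used in the proofs of [1] has $E=T_p$, and its regret is asymptotic to about $1.563\,\gamma_{R,p}$.

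The shapes of the two trade-off curves do not depend on the plant:

| $s$ | 0 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| $k_{\rm lin}(s)$ | 0.3183 | 0.2033 | 0.1090 | 0.0380 |
| $k_{\rm all}(s)$ | 0.2744 | 0.1694 | 0.0879 | 0.0296 |

## VI. CONCLUSIONS

Under assumptions (i)–(v), a long preview lets one LTI controller be exactly $H_\infty$ optimal and asymptotically regret optimal. For a scalar disturbance and non-degenerate peaks, we computed the remaining trade-off among LTI controllers along $\mathcal P$. For a single peak we also computed it among all controllers. Sharp constants for vector disturbances, and for nonlinear controllers with several peaks, are not determined here.

## APPENDIX

### Proof of Lemma 2

The restriction of $\Gamma_p$ to $zH_2$ has norm $\gamma_{R,p+1}$. This subspace has codimension one, so the min-max principle gives the singular value bound.

The symbols $T_p/\sigma$ lie in the finite-dimensional space $\{T_0[f]:f\text{ a real polynomial}\}$, on which the Hankel norm is a norm. Let $\mathcal K$ be the compact subset with first singular value $1$ and second at most $\vartheta$. On $\mathcal K$ the pair $(\xi,\eta)$ is locally continuous, after a choice of sign. The entries of $\xi$ and $h$ are polynomials of degree less than $n_x$ divided by $\det(I-zF)$.

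Fix a point of $\mathcal K$. Any $\xi_1\in H_2$ with $U\xi_1\in H_2^\perp$ attains the Hankel norm, so it is a constant multiple of $\xi$. If $\xi(z_0)=0$ with $|z_0|\le1$, then $\xi_1=\xi/(z-z_0)$ contradicts this. The case $|z_0|=1$ uses $|\eta|=|\xi|$ on $\mathbb T$. If $h(z_0)=0$ with $|z_0|<1$, then $\xi_1=z\xi/(1-z_0z)$ gives the same contradiction. Since $|h|=|\xi|$ on $\mathbb T$, neither $\xi$ nor $h$ vanishes on the closed disk.

Bézout's identity now gives $g_0\in RH_\infty$ with $hg_0=1$ at this point. At nearby points, $g_1:=g_0/(hg_0)$ is a right inverse of $h$, uniformly bounded on a disk of radius greater than one. Set

$$g:=g_1+(I-g_1h)\,\eta(1)/|\eta(1)|^2.$$

Then $hg=1$, and $g(1)$ has the required value. A finite cover of $\mathcal K$ makes all bounds uniform. ∎

### Proof of Lemma 3

Let $\nu:=\sqrt{1-s^2}$. By (12), $k_{\rm all}(s)<1-s\le\nu$. Take $k\ge k_{\rm all}(s)$ close enough to $k_{\rm all}(s)$ that

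$$j:=k/\nu<1,\qquad\ell:=kL+\log(k+s)\in[0,j\pi).$$

For $\theta\in[0,L]$ put $\phi:=\nu\theta$ and $\chi:=k\theta-\ell$. Define

$$\bar a:=\mathrm e^\chi-\cos\phi-j\sin\phi,\qquad\bar\tau:=2\sinh\chi-2j\sin\phi,\qquad\bar b:=\bar a-\bar\tau,$$

$$k\zeta:=(s^2-k^2)\mathrm e^\chi-\mathrm e^{-\chi}-2j\sin\phi.$$

Differentiation gives

$$\dot{\bar\tau}=k(2\bar a-\bar\tau)=2k(\cosh\chi-\cos\phi),\qquad\ddot{\bar a}=s^2\bar a-\bar b-k\zeta,\qquad\dot\zeta=k\zeta+2\bar b.\tag{26}$$

At $\theta=L$ we have $\mathrm e^{-\chi}=k+s$, $\cos\phi=s$ and $\sin\phi=-\nu$. Hence $\bar b=\zeta=0$ and $\dot{\bar a}=-s\bar a$ there. It follows that

$$\dot{\bar a}^2+\zeta\dot{\bar\tau}+\bar b^2-s^2\bar a^2=0,\tag{27}$$

because the left side is constant by (26) and vanishes at $L$. For $v:=\bar a\dot{\bar a}+\zeta\bar\tau/2$, equations (26) and (27) give

$$\dot v=\dot{\bar a}^2+s^2\bar a^2-\bar b^2=2\dot{\bar a}^2+\zeta\dot{\bar\tau}.\tag{28}$$

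The function $\bar\tau$ is strictly increasing, with $\bar\tau(0)\le0<\bar\tau(\pi/\nu)$. Let $\theta_0\in[0,\pi/\nu)$ be its zero. Then $\theta_0=0$ if and only if $k=k_{\rm all}(s)$. Also $0\le\chi\le j\phi$ on $[\theta_0,L]$.

We next determine the sign of $\Omega:=\bar a\dot{\bar\tau}-\bar\tau\dot{\bar a}$ on $[\theta_0,L]$. Direct calculation gives

$$\Omega=2\nu\big[2j-(1-j^2)\sin\phi\sinh\chi-2j\cos\phi\cosh\chi\big],$$

$$\dot\Omega=2\nu^2(1+j^2)\big(j\sin\phi\cosh\chi-\cos\phi\sinh\chi\big).$$

There are three ranges.

- For $\phi\le\pi$, we have $\dot\Omega\ge0$. This is immediate when $\phi\ge\pi/2$, and otherwise follows from $\tanh\chi\le j\phi\le j\tan\phi$. The initial value is $\Omega(\theta_0)=2k(\cosh\chi-\cos\phi)^2$, which is positive if $\theta_0>0$.
- For $\pi\le\phi\le3\pi/2$, every term of $\Omega$ is nonnegative and $\Omega\ge4k$.
- For $3\pi/2\le\phi\le\nu L$, we have $\dot\Omega\le0$ and $\Omega(L)=(k+s)\bar\tau(L)^2>0$.

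Thus $\Omega\ge0$, so $\bar a/\bar\tau$ is nonincreasing on $(\theta_0,L]$. It equals one at $L$, and therefore $\bar\tau\le\bar a$. For $k=k_{\rm all}(s)$ we have $v(0)=0$ and $v(L)=-s\bar a(L)^2$. Integrating (28) gives (13) and proves item 1.

For $k>k_{\rm all}(s)$, we have $\Omega>0$ on all of $[\theta_0,L]$. So $\bar\tau/\bar a$ increases from $0$ to $1$ with positive derivative. We may therefore define $V$ on the sector $0\le\tau\le a$ by

$$V\big(\alpha\bar a(\theta),\alpha\bar\tau(\theta)\big):=\alpha^2v(\theta),\qquad\alpha\ge0.$$

This function is smooth up to the edges, away from the origin. On the curve, its gradient is determined by $\bar aV_a+\bar\tau V_\tau=2v$ and $\dot{\bar a}V_a+\dot{\bar\tau}V_\tau=\dot v$. By (28), the solution is $\nabla V=(2\dot{\bar a},\zeta)$. Then (27) and homogeneity give (14).

On the edge $\tau=a$ we have $V=-sa^2$ and $\nabla V=(-2sa,0)$. Extend $V$ by $-sa^2$ on $|a|\le\tau$, and evenly in $a$. The extension is $C^1$ and satisfies (14) and $|V|\le ca^2$. Its second derivatives are bounded on each of the three sectors by homogeneity, so its gradient is Lipschitz. ∎

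### Proof of Lemma 4

Let $f:=w-zy$. It is in $\ell_2$ because $|y|\le|a|$. Squaring the update for $\tau$ gives

$$\tau(t)^2\le\tau(t-1)^2+2k\epsilon\big(w(t)^2-f(t)^2\big)+2k^2\epsilon^2\big(w(t)^2+f(t)^2\big).$$

Summing shows that $\tau$ is bounded and proves the first part of (17). The second part follows from (16) and

$$|y(t)-y(t-1)|\le\mu|n(t)|+|\tau(t)-\tau(t-1)|\le\mu|n(t)|+k\epsilon\big(2|w(t)|+|a(t-1)|\big).$$

For (18), first note that $(1-z)a=\mu n$, so $\|n\|\le\epsilon^{1/3}Z$. Since $\varsigma(2a-y)=\psi(a,\tau)\ge0$,

$$\big|\tau(t)-\tau(t-1)-k\epsilon\,\psi(a(t-1),\tau(t-1))\big|\le2k\epsilon|n(t)|.\tag{29}$$

Interpolate $(a,\tau)$ linearly between integer times, and set $n=n(t)$ on $(t-1,t)$. Evaluate $\psi$, $V$ and $|b|=(|a|-\tau)_+$ along this path. Then $\dot a=\mu n$. As $\psi$ is Lipschitz, (29) gives, for small $\epsilon$,

$$|\dot\tau-k\epsilon\psi|\le c\epsilon(|n|+\epsilon\psi).$$

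The gradient of $V$ is Lipschitz and equals $(-2sa,0)$ where $b=0$. Hence $|V_\tau|+|V_a+2sa|\le c|b|$. By (14), it follows that $\psi|V_\tau|\le c(b^2+s^2a^2)$. Now use $V_a\dot a\le\epsilon V_a^2/4+\dot a^2/\epsilon$ and (14):

$$\epsilon^{-1}\dot V+b^2\le\epsilon^{-2}\dot a^2+s^2a^2+c\big(|b||n|+\epsilon b^2+\epsilon s^2a^2\big).$$

Since $|V|\le ca^2$, the function $V$ starts at zero and tends to zero. Let $\mathcal B^2:=\int b^2$, and note that $\mathcal B^2\le\int a^2\le\|a\|^2$. Integration gives

$$\mathcal B^2\le(1+c\epsilon)Z^2+c\,\mathcal B\|n\|+c\epsilon\mathcal B^2,$$

so $\mathcal B\le(1+o(1))Z$. By (29), $|b|$ grows at rate at most $c|n|$ along the path. Therefore $\|b\|\le\mathcal B+c\|n\|\le(1+o(1))Z$.

Finally, suppose $b(t)>0$. Then $b(t)=a(t)-\tau(t)$ and $b(t-1)\ge a(t-1)-\tau(t-1)$. So (29) gives $b(t)-b(t-1)\le c|n(t)|$. The case $b(t)<0$ is symmetric. Hence

$$\|(1-z)b\|^2=2\langle b,(1-z)b\rangle\le c\|b\|\|n\|=o(1)Z^2.\qquad∎$$
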